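# Near-Optimally Solving Dec-POMDPs with Few Sequential Backups: The Sketched Central Planning Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Peralez et al. (2025) showed that the optimal value function of a Dec-POMDP is piecewise linear and convex in sequential occupancy states, and that each piece can be produced by a polynomial backup. The number of pieces, and hence of backups, remained doubly exponential in the horizon. This paper bounds that number by the information the agents' histories carry about one another. For every Dec-POMDP and every $C\ge1$, we construct $\exp(C\cdot\mathrm{poly})$ linear functions. They compete, at every decision epoch, with every joint policy under which this information is at most $\ln C$ with high probability. Three consequences follow. First, if one optimal policy has polynomial $C$, then $\epsilon$-optimal planning takes singly exponential time and polynomial space, although exact planning is NEXP-hard already at $C=1$. Next, in every model, the doubly exponential growth rate is at most a one-step divergence of the observation model. Finally, unconditional lower bounds show that this rate is attained, and that the exponent $C/\epsilon^2$ is optimal up to logarithmic factors.

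## 1 Introduction

Decentralized partially observable Markov decision processes (Dec-POMDPs) model teams whose members share a reward but act on separate observations. Solving them exactly over a finite horizon is NEXP-complete (Bernstein, Zilberstein, and Immerman 2000). A leading approach recasts the team as one central planner whose state is a distribution over hidden states and joint histories (Dibangoye et al. 2016).

Two obstacles limit this approach. The first is the **cost of a backup**. Peralez et al. (2025) addressed it by letting the planner decide for one agent at a time. The value function stays piecewise linear and convex, and a backup becomes polynomial in the size of the occupancy state. The second is the **number of backups**. Each backup adds one linear piece, and the convexity proof uses one piece per joint policy. The resulting bound is doubly exponential in the horizon, whatever the accuracy and however little the agents know about each other.

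This paper addresses the second obstacle. If an agent's history says little about its teammates' histories, a short list of sampled teammate histories, which we call a sketch, suffices to guide all of its decisions. The planner can then search over sketches instead of policies. This gives a quantitative strengthening of the convexity theorem. With $n$ agents, horizon $\ell$, and $L=O(\ell\ln(|U||Z|))$, we build an explicit family of
$$\exp\big(O(n^5\,C\,L^2/\epsilon^2)\big)$$
pieces. It competes with any joint policy whose history distribution exceeds the product of its marginals by a factor of at most $C$, except on an event of small probability. Nothing is assumed about the model or about the other policies. In particular, agents may signal through their actions. The count does not depend on the number of hidden states. It is still doubly exponential when $C$ is exponential, and we prove that this is unavoidable.

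Section 2 recalls sequential central planning. Section 3 introduces the coupling measure and the sketches. Section 4 states the structural result, and Section 5 turns it into an algorithm. Section 6 gives the lower bounds, and Section 7 discusses earlier work. All proofs are in the supplementary material.

## 2 Sequential-Move Central Planning

This section fixes the model and recalls the results that we strengthen.

### 2.1 Multi-Agent Formulation

**Definition 1.** A Dec-POMDP $M$ with $n\ge2$ agents has finite sets of states $X$, joint actions $U=\prod_iU^i$ and joint observations $Z=\prod_iZ^i$. It also has a kernel $p(y,z\mid x,u)$, a reward $r(x,u)$, an initial distribution $b_0$, a horizon $\ell$ and a discount $\gamma\in(0,1]$.

We assume $|U|\ge2$. We rescale rewards affinely so that the return $G=\sum_{t<\ell}\gamma^tr(x_t,u_t)$ lies in $[0,1]$ on every feasible trajectory. Accuracy is therefore relative to the range of the return.

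A policy $\pi^i$ of agent $i$ assigns an action to every private history $o^i_t=(u^i_0,z^i_1,\dots,u^i_{t-1},z^i_t)$. Its restriction to stage $t$ is a decision rule. A joint policy $\pi$ induces a law $P_\pi$ and has value $\upsilon(\pi)=\mathbb E_\pi G$.

A *complete history* of agent $i$ is $h^i=(o^i_{\ell-1},u^i_{\ell-1})\in H^i$. For a set $S$ of agents, let $H^S=\prod_{i\in S}H^i$ and let $-S$ be the complement of $S$. Put
$$H=\textstyle\prod_iH^i,\qquad N=|H|=|U|^\ell|Z|^{\ell-1},\qquad L=\ln(4N).$$

We use the sequence form (Koller, Megiddo, and von Stengel 1994). Let $\pi^i(h^i)$ be $1$ if every action in $h^i$ agrees with $\pi^i$, and $0$ otherwise. Let $\pi^S(h^S)=\prod_{i\in S}\pi^i(h^i)$. Define
$$p(h)=\sum_{x_0,\dots,x_{\ell-1}}b_0(x_0)\prod_{t=0}^{\ell-2}p(x_{t+1},z_{t+1}\mid x_t,u_t),$$
and define $f(h)$ by the same sum with the factor $G$ inserted. Then
$$0\le f\le p,\qquad P_\pi(h)=\pi(h)p(h),\qquad \upsilon(\pi)=\langle\pi,f\rangle .$$

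The environment that the other agents create for $S$ is described by
$$\mu^S_\pi(h^S)=\sum_{y\in H^{-S}}\pi^{-S}(y)\,p(h^S,y).$$
We have $P_\pi(h^S)=\pi^S(h^S)\mu^S_\pi(h^S)$. Since $(\rho^S,\pi^{-S})$ is a joint policy for any policies $\rho^S$ of the agents in $S$,
$$\langle\rho^S,\mu^S_\pi\rangle=1\quad\text{for every }\rho^S. \tag{1}$$

### 2.2 Single-Agent Reformulation

The sequential planner chooses the stage-$t$ rule of agent $i$ at epoch $\tau=nt+i-1$. Its state is the *sequential occupancy state* (SOC) $s^\pi_\tau$. This is the joint law of $x_t$, the stage-$t$ actions of agents $1,\dots,i-1$, and the joint history $o_t$. It depends only on the rules of $\pi$ before $\tau$. We call these SOCs reachable.

Let $\alpha^\sigma_\tau$ be the linear function of the SOC that gives the expectation of $\sum_{t'\ge t}\gamma^{t'}r(x_{t'},u_{t'})$ when $\sigma$ is followed from epoch $\tau$ on. Let $\pi\oplus_\tau\sigma$ follow $\pi$ before $\tau$ and $\sigma$ from $\tau$ on. Then
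$$\langle s^\pi_\tau,\alpha^\sigma_\tau\rangle-\langle s^\pi_\tau,\alpha^\pi_\tau\rangle=\upsilon(\pi\oplus_\tau\sigma)-\upsilon(\pi). \tag{2}$$

Theorem 3 of Peralez et al. (2025) states that the optimal value function $\upsilon^*_\tau(s)=\max_\sigma\langle s,\alpha^\sigma_\tau\rangle$ is piecewise linear and convex. Their Theorem 4 gives a backup that selects one decision rule and produces one linear function. We ask how many such functions are needed.

**Definition 2.** A finite set $V$ of linear functions is an *$\epsilon$-envelope* at epoch $\tau$ if, at every reachable SOC $s$,
$$\upsilon^*_\tau(s)-\epsilon\le\max_{\alpha\in V}\langle s,\alpha\rangle\le\upsilon^*_\tau(s).$$
Let $\mathcal N_\epsilon$ be the maximum over $\tau$ of the size of a smallest $\epsilon$-envelope.

Counting policies bounds $\ln\mathcal N_\epsilon$ only by a quantity exponential in $\ell$.

## 3 Sketched Central Planning

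This section defines the parameter that replaces the number of histories. It then builds a family of policies whose size depends on that parameter.

### 3.1 Measuring the Coupling Between Agents

**Definition 3.** For a joint policy $\pi$ and $C\ge1$, let
$$\Gamma_i(h)=\frac{P_\pi(h)}{P_\pi(h^i)\,P_\pi(h^{-i})},\qquad \delta_C(\pi)=P_\pi\{\max_i\Gamma_i(h)>C\}.$$
We call $\delta_C(\pi)$ the *coupling tail* of $\pi$.

The mean of $\ln\Gamma_i$ is the mutual information between $h^i$ and $h^{-i}$. Let $I(\pi)$ be the sum of these means over $i$. If the histories are independent under $\pi$, then $\delta_1(\pi)=0$.

The coupling tail can also be bounded from the one-step model. Let $p(z\mid x,u)=\sum_yp(y,z\mid x,u)$. For $\lambda>0$, define
$$\kappa_\lambda=\min_q\max_{x,u}\frac1\lambda\ln\sum_z\frac{p(z\mid x,u)^{1+\lambda}}{q(z)^\lambda},\qquad \kappa=\min_q\max_{x,u}\mathrm{KL}\big(p(\cdot\mid x,u)\,\|\,q\big),$$
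where $q=q^1\otimes\dots\otimes q^n$ ranges over product distributions on $Z$.

**Lemma 1.** [Proof in Appendix A] *Let $\delta\in(0,1)$ and $\lambda>0$. Then $\delta_C(\pi)\le\delta$ whenever $C$ is at least one of*
$$\text{(a) } e^{1+I(\pi)/\delta},\qquad \text{(b) } e^{\ell\kappa_\lambda}\Big(\frac{2n+2}{\delta}\Big)^{3+1/\lambda},\qquad \text{(c) } \frac n\delta\max_i|Z^i|^{\ell-1}.$$

### 3.2 From Sketches to Policies

**Definition 4.** An *$m$-sketch* over $H^S$ is a vector $\xi=\frac1m\sum_{j=1}^mw_je_{y_j}$. Here $y_j\in H^S$, $w_j\in\{0,1,\dots,2N\}$, and $e_y$ is the unit vector at $y$.

We would like each agent to act greedily against a sketch of its teammates. There are two difficulties. A greedy agent may seek out histories on which the sketch overestimates the return. Also, changing one agent's policy may create strong coupling among the remaining agents. We handle both by first deleting the return on strongly coupled histories. The deleted set is itself described by sketches.

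Fix $C\ge1$ and $\epsilon,\zeta\in(0,1]$. Let $K$ be the least odd integer that is at least $8L$, and set
$$\theta=\frac{\zeta}{4n},\quad \eta=\frac{\epsilon}{4n},\quad B=\frac{64C}{\theta^2},\quad m_1=\Big\lceil\frac{48C}{\theta}\Big\rceil,\quad m_2=\Big\lceil\frac{8BL}{\eta^2}\Big\rceil .$$
Let $\mathcal S$ consist of the singletons $\{i\}$ and their complements.

**Definition 5.** A *seed* consists of

- *marginal sketches*: for each $S\in\mathcal S$, $m_1$-sketches $\xi^S_1,\dots,\xi^S_K$ over $H^{-S}$;
- *response sketches*: for each agent $i$, an $m_2$-sketch $\xi_i$ over $H^{-i}$.

The marginal sketches define estimated marginals and a *masked return*:
$$\hat\mu^S(h^S)=\operatorname*{median}_{k\le K}\,\langle\xi^S_k,p(h^S,\cdot)\rangle,$$
$$\hat f(h)=f(h)\cdot\mathbf 1\Big[p(h)\le\tfrac{4C}{\theta^2}\,\hat\mu^i(h^i)\,\hat\mu^{-i}(h^{-i})\ \text{ for all } i\Big]. \tag{3}$$
The response sketches define action values on each agent's own history tree:
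$$\hat q^i(o^i_{\ell-1},u)=\big\langle\xi_i,\hat f((o^i_{\ell-1},u),\cdot)\big\rangle,\qquad \hat q^i(o^i_t,u)=\sum_{z\in Z^i}\max_{u'\in U^i}\hat q^i((o^i_t,u,z),u'). \tag{4}$$
The *policy of the seed* is the joint policy $\sigma$ in which $\sigma^i(o)$ is the first maximizer of $\hat q^i(o,\cdot)$ in a fixed order.

The next lemma turns a high-probability property of one policy into a bound that holds at every history. It therefore remains usable after the policy is changed.

**Lemma 2.** [Proof in Appendix B.2] *For every joint policy $\pi$, some marginal sketches give*
$$\hat f(h)\le B\,\mu^i_\pi(h^i)\,\mu^{-i}_\pi(h^{-i})\quad\text{for all } h\in H\text{ and all } i, \tag{5}$$
$$\langle\pi,\hat f\rangle\ge\upsilon(\pi)-(1+\zeta)\,\delta_C(\pi). \tag{6}$$

**Lemma 3.** [Proof in Appendix B.3] *Fix $\pi$, an epoch $\tau$, and marginal sketches that satisfy (5). Some response sketches complete them to a seed whose policy $\sigma$ satisfies $\langle\pi\oplus_\tau\sigma,\hat f\rangle\ge\langle\pi,\hat f\rangle-\epsilon$.*

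## 4 Structural Results

This section states the main theorem. Let $\Pi$ be the set of policies of all seeds, and put
$$V_\tau=\{\alpha^\sigma_\tau:\sigma\in\Pi\},\qquad \Lambda=\frac{n^5\,C\,L^2}{\zeta^2\epsilon^2}.$$
The set $\Pi$ depends only on $M$, $C$, $\epsilon$ and $\zeta$.

**Theorem 1.** [Proof in Appendix B.4] *For every Dec-POMDP, every $C\ge1$ and all $\epsilon,\zeta\in(0,1]$, there are $\exp(O(\Lambda))$ seeds, so $\ln|V_\tau|=O(\Lambda)$. For every joint policy $\pi$ and every epoch $\tau$,*
$$\langle s^\pi_\tau,\alpha^\pi_\tau\rangle-(1+\zeta)\,\delta_C(\pi)-\epsilon\ \le\ \max_{\alpha\in V_\tau}\langle s^\pi_\tau,\alpha\rangle\ \le\ \upsilon^*_\tau(s^\pi_\tau).$$

To approximate $\upsilon^*_\tau$ at a given SOC, it is thus enough that one policy which reaches it and continues near-optimally has a small coupling tail. If $\delta_C(\pi)=0$ for all $\pi$, then $\ln\mathcal N_\epsilon=O(n^5CL^2/\epsilon^2)$. Lemma 1 gives bounds that hold for every model.

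**Corollary 1.** [Proof in Appendix B.5] *Let $I=\max_\pi I(\pi)$. For every Dec-POMDP, $\epsilon\in(0,1]$ and $\lambda>0$,*
$$\ln\mathcal N_\epsilon=O\Big(\frac{n^5L^2}{\epsilon^2}\Big)\cdot\min\Big\{e^{4I/\epsilon},\ \ e^{\ell\kappa_\lambda}\Big(\frac{12n}{\epsilon}\Big)^{3+1/\lambda},\ \ \frac n\epsilon\max_i|Z^i|^{\ell-1}\Big\}.$$
*In particular, fix $\epsilon$, $n$, $U$, $Z$ and the finite set of observation laws $p(\cdot\mid x,u)$. Then*
$$\limsup_{\ell\to\infty}\ \tfrac1\ell\ln\ln\mathcal N_\epsilon\le\kappa .$$

The third term shows that the exponent is never worse than that of policy enumeration by more than a polynomial factor. The second lowers the doubly exponential rate whenever $\kappa<\max_i\ln|Z^i|$. For example, two binary sensors with independent $15\%$ errors have $\kappa<0.79\ln2$, whatever hidden dynamics they observe.

## 5 The Sketched Backup Algorithm

This section turns Theorem 1 into a bound on the whole planning process. Each seed is processed by one backward pass of $n\ell$ sequential backups. As in Peralez et al. (2025), a backup maximizes separately at each private history of one agent and then forms one linear function. The difference is that the maximization is against a sketch.

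**Algorithm 1.**

1. For each seed, set $\alpha_{n\ell}=0$. For $\tau=nt+i-1$ from $n\ell-1$ down to $0$:
   - compute $\hat q^i$ at stage $t$ by (4) and select the greedy rule;
   - compute $\alpha_\tau$ as the expected immediate reward plus the expectation of $\alpha_{\tau+1}$ under that rule, and add it to $V_\tau$.
2. Return a seed whose policy has the largest value.

For the complexity statements, the model is given by rational tables of total bit length $|M|$, and $C$, $1/\epsilon$ and $1/\zeta$ are integers.

**Theorem 2.** [Proof in Appendix C] *Algorithm 1 is deterministic. It performs $\exp(O(\Lambda))$ backups and runs in time $\exp(O(\Lambda))\,|M|^{O(1)}$. The policy $\sigma$ of the returned seed satisfies*
$$\upsilon(\sigma)\ \ge\ \max_\pi\big[\upsilon(\pi)-(1+\zeta)\,\delta_C(\pi)\big]-\epsilon .$$
*This seed, its value, and the action of $\sigma$ at any private history can be computed in space $(\Lambda|M|)^{O(1)}$.*

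**Corollary 2.** [Proof in Appendix C] *Suppose some optimal policy has $\delta_C\le\epsilon/4$. Then an $\epsilon$-optimal policy can be found and executed in space polynomial in $|M|$, $\ell$, $C$ and $1/\epsilon$, and in time singly exponential in such a polynomial. If $\kappa_1=O((\ln\ell)/\ell)$, the hypothesis holds with $C$ polynomial in $n$, $\ell$ and $1/\epsilon$.*

The case $C=1$ is already nontrivial. In the NEXP-hardness proof of Bernstein, Zilberstein, and Immerman (2000, Theorem 1), the two agents observe independent uniform grid positions, so $\delta_1(\pi)=0$ for every $\pi$. Exact planning is therefore NEXP-hard on a class where Corollary 2 puts planning to inverse-polynomial accuracy in PSPACE.

## 6 Lower Bounds

This section tests the upper bounds on explicit domains. The first theorem is unconditional and applies to arbitrary linear functions, including those that are not values of policies. It therefore bounds the number of backups of every method that builds an envelope one piece at a time.

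**Theorem 3.** [Proof in Appendices D.1–D.4] *The following hold for two-agent Dec-POMDPs with binary actions, binary observations, $\gamma=1$ and $O(\ell)$ states.*

1. *Let $C\ge1$ be a power of two and $0<\epsilon\le1/8$. Some model with $\ell=O(\ln(C/\epsilon))$ has $\delta_C(\pi)=0$ for all $\pi$, and*
$$2^{-16}\,C/\epsilon^2-2\ \le\ \ln\mathcal N_\epsilon\ \le\ O\big((C/\epsilon^2)\ln^2(C/\epsilon)\big).$$
2. *For every $\ell\ge2$, some model has $\ln\mathcal N_0\ge2^{\ell-11}-2$, while $\ln\mathcal N_\epsilon=O(\ell^2/\epsilon^2)$ for all $\epsilon\in(0,1]$.*
3. *Let $0<\epsilon\le1/3$. For arbitrarily large $J$, some model has $I(\pi)\le J$ for all $\pi$, and $\ln\mathcal N_\epsilon\ge\frac1{18}e^{(J-2)/(6\epsilon)}$.*
4. *Let $\beta<1/2$ have binary entropy $\mathsf h(\beta)>\frac12\ln2$. Suppose each agent observes the other's previous action, flipped independently with probability $\beta$. The return is $1$ if their last actions agree and $0$ otherwise. For every fixed $\epsilon\in(0,1/2)$,*
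$$\lim_{\ell\to\infty}\tfrac1\ell\ln\ln\mathcal N_\epsilon=\kappa=2(\ln2-\mathsf h(\beta)).$$

Part 1 shows that Theorem 1 is tight in $C$ and $\epsilon$ together, up to logarithmic factors in the exponent. Part 2 shows that approximation can save a full exponential over the exact representation. Part 3 shows that the ratio $I/\epsilon$ in Corollary 1 is necessary, and part 4 shows that the rate $\kappa$ is attained.

A standard reduction extends the optimality in $C$ to algorithms that use no envelope.

**Proposition 1.** [Proof in Appendix D.5] *Assume the Exponential Time Hypothesis. There is $\epsilon_0>0$ such that, for every $c\in(0,1)$, no deterministic algorithm approximates the optimal value within $\epsilon_0$ in time $\exp(C^{1-c}L^{O(1)})\,|M|^{O(1)}$. This holds even for two agents, under the promise that $\delta_C(\pi)=0$ for all $\pi$.*

## 7 Discussion

Sequential central planning makes each backup polynomial in the occupancy state, and the results above bound how many backups are needed. They are worst-case guarantees. The constants and the power of $n$ are not optimized, and we make no claim about the practical speed of Algorithm 1.

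The occupancy-state framework is due to Dibangoye et al. (2016), and its sequential form to Peralez et al. (2025). Escudie, Sabatelli, and Dibangoye (2026) carry sequential backups over to zero-sum games. Other guarantees for teams rely on structure in the model, such as transition independence (Becker et al. 2004), information sharing with observability (Liu and Zhang 2023), or symmetry among agents (Karabulut and Braun 2026). Saldi et al. (2019) approximate sequential teams by linear programs over extendible non-signaling policies. For a single agent, Hsu, Lee, and Rong (2007) bound planning by covering numbers of reachable beliefs.

The closest technique comes from dense constraint satisfaction and one-round games. Enumerating a small sample and responding greedily goes back to Arora, Karger, and Karpinski (1995); see also Lipton, Markakis, and Mehta (2003). For one-round games with independent questions and a fixed number of players, Aaronson, Impagliazzo, and Moshkovitz (2014) obtain time $\exp(O(L^2/\epsilon^2))$, treating the players one at a time. Brandão and Harrow (2013) give a linear programming approach. Theorem 2 recovers this bound at $C=1$, and Lemma 3 adapts the sampling argument. Fotakis, Lampis, and Paschos (2016) and Manurangsi and Raghavendra (2017) trade running time against density, and Bernasconi et al. (2026) study subsampling at large arity.

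In these works the distribution of questions is fixed in advance. In a Dec-POMDP it depends on the unknown policy and changes whenever one agent's policy is replaced. Lemma 2 is the step that overcomes this. Its ingredients are the median of means (Alon, Matias, and Szegedy 1999) and the principle that importance sampling needs a sample exponential in the log-likelihood ratio (Chatterjee and Diaconis 2018). Using pessimism to compete with a single policy is an idea from offline reinforcement learning (Rashidinejad et al. 2021). The protocol behind part 4 of Theorem 3, which turns channel noise into common randomness, follows Venkatesan and Anantharam (1998).

Our coupling measure charges for common observations, and it cannot simply be conditioned on them. In the proof of Proposition 1, one may announce the variable to both agents after agent 1 has answered. Agent 2 then has no private information, yet the problem stays equally hard. A measure that also captures the benefit of full information sharing remains to be found.

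# Supplementary Material

## A Bounding the Coupling Tail

**Proof of Lemma 1.** Write $P=P_\pi$.

(a) If $I(\pi)=0$, then every $\Gamma_i$ equals $1$ almost surely. Otherwise, consider $\psi_i=\ln\Gamma_i-1+1/\Gamma_i\ge0$. Since $\mathbb E[1/\Gamma_i]\le1$, we have $\mathbb E\psi_i\le\mathbb E\ln\Gamma_i$. On the event $\Gamma_i>C$ we have $\psi_i>\ln C-1\ge I(\pi)/\delta$. Apply Markov's inequality and sum over $i$.

(b) Let $q$ attain $\kappa_\lambda$. As $\kappa_\lambda$ is finite, $q$ is positive on every possible observation. Define the probability distributions $Q^i(h^i)=\pi^i(h^i)\prod_tq^i(z^i_t)$, and let $Q^{-i}$ and $Q$ be their products. Put $Y=\prod_{t=0}^{\ell-2}p(z_{t+1}\mid x_t,u_t)/q(z_{t+1})$. Almost surely,
$$\Gamma_i=Y\cdot\frac{P(h)}{Q(h)Y}\cdot\frac{Q^i(h^i)}{P(h^i)}\cdot\frac{Q^{-i}(h^{-i})}{P(h^{-i})}.$$

The last two factors have mean at most $1$. So does the second. Indeed, on trajectories of positive probability,
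$$\frac{P(h,x_{0:\ell-1})}{Q(h)Y}=b_0(x_0)\prod_t\frac{p(x_{t+1},z_{t+1}\mid x_t,u_t)}{p(z_{t+1}\mid x_t,u_t)}.$$
For fixed $h$, this sums to at most $1$ over the states. Multiplying by $P(h)$ and summing over $h$ gives the claim.

Conditioning one step at a time gives $\mathbb E\,Y^\lambda\le e^{\lambda\ell\kappa_\lambda}$. Let $T=(2n+2)/\delta$. By Markov's inequality, with probability at least $1-\delta$ we have $Y\le e^{\ell\kappa_\lambda}T^{1/\lambda}$ and all $2n+1$ other factors are at most $T$. Then every $\Gamma_i$ is at most $C$.

(c) We have $\Gamma_i\le1/P(h^i)$, and $h^i$ takes at most $|Z^i|^{\ell-1}$ values under $\pi$. Hence $P\{\Gamma_i>C\}\le|Z^i|^{\ell-1}/C\le\delta/n$. ∎

## B Constructing Small Envelopes

Throughout this appendix $\pi$ is fixed, and $\mu^S$ means $\mu^S_\pi$.

### B.1 Random Sketches

**Lemma 4.** *Let $\rho^S$ be any policies of the agents in $S$. There is a random pair $(y,w)\in H^S\times\{0,\dots,2N\}$ with the following properties for every $\phi:H^S\to[0,\infty)$.*

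1. *$\mathbb E[w\phi(y)]=\langle\rho^S,\phi\rangle$.*
2. *If $\phi\le b\mu^S$, then $0\le w\phi(y)\le3b$ and $\operatorname{Var}(w\phi(y))\le3b\,\langle\rho^S,\phi\rangle$.*

*Proof.* For each $y$ with $\rho^S(y)=1$, set $w(y)=\min\{2N,\lceil2/\mu^S(y)\rceil\}$, where $2/0=\infty$. Then $1/w(y)\le1/(2N)+\mu^S(y)/2$. By (1), these numbers sum to at most $1$.

Output $(y,w(y))$ with probability $1/w(y)$, and a pair of weight $0$ with the remaining probability. This gives property 1. By (1) again, $\mu^S(y)\le1$ for these $y$, so $w(y)\mu^S(y)\le2+\mu^S(y)\le3$. This gives the range in property 2. A variable in $[0,3b]$ has variance at most $3b$ times its mean. ∎

A *random $m$-sketch of $\rho^S$* is formed from $m$ independent copies of this pair.

### B.2 Proof of Lemma 2

For $S\in\mathcal S$, call $h$ *$S$-good* if $p(h)\le C\mu^S(h^S)\mu^{-S}(h^{-S})$. When $P_\pi(h)>0$ and $S$ is $\{i\}$ or its complement, this says that $\Gamma_i(h)\le C$. Define
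$$g^S(h^S)=\sum_y\pi^{-S}(y)\,p(h^S,y)\,\mathbf 1[(h^S,y)\text{ is $S$-good}]\ \le\ \mu^S(h^S).$$
Call $h^S$ *typical* if $g^S(h^S)\ge\theta\mu^S(h^S)$.

**Estimating the marginals.** We claim that, for each $S$, the sketches can be chosen so that
$$\hat\mu^S\le4\mu^S\ \text{ everywhere},\qquad \hat\mu^S\ge\tfrac\theta2\,\mu^S\ \text{ at typical histories}. \tag{7}$$

Take $K$ independent random $m_1$-sketches of $\pi^{-S}$. Fix $h^S$, write $\mu=\mu^S(h^S)$ and $g=g^S(h^S)$, and consider one estimate $E=\langle\xi,p(h^S,\cdot)\rangle$. It is nonnegative with mean $\mu$. If $\mu=0$, both inequalities in (7) hold almost surely. Otherwise, Markov's inequality gives $\Pr\{E>4\mu\}\le1/4$.

Suppose also that $h^S$ is typical. Let $\phi$ be $p(h^S,\cdot)$ restricted to $S$-good histories. Then $\phi\le C\mu\cdot\mu^{-S}$ and $E\ge\langle\xi,\phi\rangle$. By Lemma 4, $\langle\xi,\phi\rangle$ has mean $g$ and variance at most $3C\mu g/m_1$. Chebyshev's inequality gives
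$$\Pr\{E<\theta\mu/2\}\le\Pr\{\langle\xi,\phi\rangle<g/2\}\le\frac{12C\mu}{m_1g}\le\frac{12C}{m_1\theta}\le\frac14 .$$

The median violates an inequality only if more than half of the $K$ estimates do. By Hoeffding's inequality, this has probability at most $e^{-K/8}\le1/(4N)$. There are at most $2N$ inequalities, so some choice satisfies (7). Fix such a choice for every $S$.

**The pointwise bound.** If $\hat f(h)>0$, then (3) and (7) give, for every $i$,
$$\hat f(h)\le p(h)\le\frac{4C}{\theta^2}\cdot16\,\mu^i(h^i)\,\mu^{-i}(h^{-i}).$$
This is (5).

**The loss in value.** Suppose that, for every $S\in\mathcal S$, the history $h$ is $S$-good and $h^S$ is typical. Then (7) gives $p(h)\le C(2/\theta)^2\hat\mu^i(h^i)\hat\mu^{-i}(h^{-i})$ for every $i$. Hence $\hat f(h)=f(h)$.

Write $\delta=\delta_C(\pi)$. Under $P_\pi$, goodness fails for some $S$ with probability $\delta$. At an atypical $h^S$, we have $g^S\le\frac{\theta}{1-\theta}(\mu^S-g^S)\le2\theta(\mu^S-g^S)$. Multiplying by $\pi^S(h^S)$ and summing over atypical $h^S$ gives
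$$P_\pi\{h\text{ is $S$-good and }h^S\text{ is atypical}\}\le2\theta\,P_\pi\{h\text{ is not $S$-good}\}\le2\theta\delta .$$
Since $|\mathcal S|\le2n$, we obtain $P_\pi\{\hat f(h)\ne f(h)\}\le(1+4n\theta)\delta=(1+\zeta)\delta$. As $f\le p$, inequality (6) follows. ∎

### B.3 Proof of Lemma 3

We choose $\xi_1,\dots,\xi_n$ in order. With $\hat f$ fixed, $\sigma^i$ depends only on $\xi_i$. Let $\rho_i$ be the joint policy in which agents $j\le i$ use $\pi^j\oplus_\tau\sigma^j$ and agents $j>i$ use $\pi^j$. Thus $\rho_0=\pi$ and $\rho_n=\pi\oplus_\tau\sigma$. It suffices to choose $\xi_i$ so that
$$\langle\rho_i,\hat f\rangle\ge\langle\rho_{i-1},\hat f\rangle-4\eta. \tag{8}$$

**Choosing the sketch.** Write $\rho=\rho_{i-1}$, and define
$$F(h^i)=\langle\rho^{-i},\hat f(h^i,\cdot)\rangle,\qquad d(h^i)=\mu^i_\pi(h^i)+\mu^i_\rho(h^i).$$
Since $\hat f\le p$, we have $F\le\mu^i_\rho\le d$. By (5), we have $\hat f(h^i,\cdot)\le B\,d(h^i)\,\mu^{-i}_\pi$.

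Let $\xi_i$ be a random $m_2$-sketch of $\rho^{-i}$, and let $\hat F(h^i)=\langle\xi_i,\hat f(h^i,\cdot)\rangle$. Fix $h^i$ and drop it from the notation. If $d=0$, then $\hat F=F=0$. Otherwise, by Lemma 4, $\hat F$ is an average of $m_2$ independent variables in $[0,3Bd]$, each with mean $F$ and variance at most $3Bd^2$. Bernstein's inequality gives
$$\Pr\{|\hat F-F|>\eta d\}\le2\exp\Big(-\frac{m_2\eta^2d^2}{6Bd^2+2B\eta d^2}\Big)\le2e^{-L}=\frac1{2N}.$$

So some $\xi_i$ has $|\hat F-F|\le\eta d$ at every $h^i$. Fix it. Applying (1) to both $\pi$ and $\rho$, every policy $\chi$ of agent $i$ satisfies
$$|\langle\chi,\hat F\rangle-\langle\chi,F\rangle|\le\eta\langle\chi,d\rangle=2\eta. \tag{9}$$

**Responding greedily.** Recursion (4) is backward induction for the objective $\langle\chi,\hat F\rangle$. Hence $\sigma^i$ maximizes the contribution of the subtree below every private history. The rules of agent $i$ before epoch $\tau$ are those of an initial segment of stages. Therefore $\pi^i\oplus_\tau\sigma^i$ maximizes $\langle\chi,\hat F\rangle$ among the policies that share these rules with $\pi^i$. In particular, it does at least as well as $\pi^i$. Using (9) twice,
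$$\langle\rho_i,\hat f\rangle=\langle\pi^i\oplus_\tau\sigma^i,F\rangle\ge\langle\pi^i,\hat F\rangle-2\eta\ge\langle\pi^i,F\rangle-4\eta=\langle\rho_{i-1},\hat f\rangle-4\eta .$$
This is (8). The total loss is $4n\eta=\epsilon$. ∎

### B.4 Proof of Theorem 1

A seed contains at most $2nKm_1+nm_2=O(n^5CL/(\zeta\epsilon)^2)$ pairs $(y,w)$. Each pair takes at most $N(2N+1)\le e^{2L}$ values. Hence there are $\exp(O(\Lambda))$ seeds.

The upper inequality holds because each element of $V_\tau$ is the value of a policy. For the lower inequality, take the seed given by Lemmas 2 and 3. Since $f\ge\hat f$,
$$\upsilon(\pi\oplus_\tau\sigma)\ge\langle\pi\oplus_\tau\sigma,\hat f\rangle\ge\upsilon(\pi)-(1+\zeta)\delta_C(\pi)-\epsilon .$$
Equation (2) completes the proof. ∎

### B.5 Proof of Corollary 1

Use Lemma 1 to choose $C$ with $\delta_C(\pi)\le\epsilon/4$ for all $\pi$, noting that $8n+8\le12n$. Apply Theorem 1 with $\zeta=1$ and accuracy $\epsilon/2$. For each reachable SOC, take a policy $\pi$ that reaches it and continues optimally. This shows that $V_\tau$ is an $\epsilon$-envelope, and gives the first bound.

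In the second statement $L=O(\ell)$, so the limit superior is at most $\kappa_\lambda$ for every $\lambda>0$. Take $q$ attaining $\kappa$. Each of the finitely many Rényi divergences in the definition of $\kappa_\lambda$ tends to the corresponding KL divergence as $\lambda\downarrow0$. Hence $\inf_\lambda\kappa_\lambda\le\kappa$. ∎

## C Complexity Analysis

**Proof of Theorem 2.** The value guarantee is Theorem 1 at $\tau=0$.

For a given $h$, forward recursion over the hidden state computes $p(h)$ and $f(h)$ in time polynomial in $|M|$ and $\ell=O(L)$. Given a seed, the medians, the masked return (3) and each leaf value in (4) can therefore be computed in time $(\Lambda|M|)^{O(1)}$. A full pass takes time $(N\Lambda|M|)^{O(1)}$. Since $N\le e^L$ and there are $\exp(O(\Lambda))$ seeds, the bounds on time and on the number of backups follow.

For the space bound, we do not store the sets $V_\tau$. All values $f(h)$ have a common denominator of polynomial bit length. Multiplying it by $m_2$ gives a common denominator for all values in (4), and these values are at most $2N^2$. So they have polynomial bit length.

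Recursion (4) has depth $\ell$. Depth-first evaluation thus computes any action of $\sigma$ in polynomial space. We obtain $\upsilon(\sigma)=\sum_h\sigma(h)f(h)$ by enumerating $h$ and reusing space. Finally, a seed occupies $O(\Lambda)$ bits, so we can enumerate the seeds and keep only the best. ∎

**Proof of Corollary 2.** Apply Theorem 2 with $\zeta=1$ and accuracy $\epsilon/2$. The last sentence follows from Lemma 1(b) with $\lambda=1$ and $\delta=\epsilon/4$. ∎

## D Proving the Lower Bounds

### D.1 A Counting Lemma

Consider two agents with actions $\pm1$, and fix all rules before the last stage. Let a *key* $k\in\{1,\dots,d\}$ and a *coin* $\omega\in\{\pm1\}$ be functions of agent 1's last private history.

For $\varphi\in\{-1,0,1\}^d$, let $s^+_\varphi$ be the SOC at the last epoch when agent 1 plays $\varphi_k$ if $\varphi_k\ne0$, and plays $\omega$ otherwise. Define $s^-_\varphi$ in the same way with $-\omega$. These SOCs are reachable, and they coincide when $\varphi\in\{\pm1\}^d$. Let $|\varphi|$ be the number of nonzero entries of $\varphi$, and write $\upsilon^*$ for the optimal value at the last epoch.

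**Lemma 5.** *Let $b,g>0$. Suppose that $\upsilon^*(s^\pm_\varphi)\le a+b|\varphi|/d$ for all $\varphi$ and both signs. Suppose also that $\upsilon^*(s^+_\varphi)\ge a+\epsilon+g$ for at least a fraction $q$ of the vectors $\varphi\in\{\pm1\}^d$. Then $\mathcal N_\epsilon\ge q\exp(dg^2/(2b^2))$.*

*Proof.* The average $s_\varphi=(s^+_\varphi+s^-_\varphi)/2$ is the law obtained when agent 1 plays $+1$ with probability $(1+\varphi_k)/2$. It is affine in $\varphi$. So every $\alpha$ in an envelope satisfies, for some numbers $c_0,\dots,c_d$ and all $\varphi$,
$$\langle s_\varphi,\alpha\rangle=c_0+\sum_kc_k\varphi_k\le a+b|\varphi|/d .$$

Choose $\varphi_k=\operatorname{sign}c_k$ when $|c_k|>b/d$, and $\varphi_k=0$ otherwise. This gives $c_0+\sum_k(|c_k|-b/d)_+\le a$. Let $\bar c_k$ be $c_k$ clipped to $[-b/d,b/d]$. Then, for every $\varphi$,
$$\langle s_\varphi,\alpha\rangle\le a+\sum_k\bar c_k\varphi_k .$$

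By Hoeffding's inequality, the right side is at least $a+g$ for at most a fraction $\exp(-dg^2/(2b^2))$ of the sign vectors. The envelope must reach $a+g$ on a fraction $q$ of them. ∎

### D.2 Proof of Theorem 3, Parts 1 and 2

**The domain.** Let $C=2^c$, $D=2^j$ and $\ell=c+j+2$, where $c,j\ge0$ are integers. Actions affect only the final reward. The observations come in three phases.

1. Both agents see the same $c$ fair bits $y$.
2. They see independent strings $y^1$ and $y^2$ of $j$ fair bits, one bit each per step.
3. Each sees one more independent fair bit. That of agent 1 is the coin $\omega$.

The state holds a clock and the running parity of the inner product $y^1\cdot y^2$. The final reward is $\frac12(1+(-1)^{y^1\cdot y^2}u^1u^2)$.

Under every policy, $\Gamma_1=\Gamma_2=C$. Hence $\delta_C=0$, and Theorem 1 gives $\ln\mathcal N_\epsilon=O(C\ell^2/\epsilon^2)$.

**The value function.** Use the key $(y,y^1)$, so that $d=CD$. Agent 2 knows $(y,y^2)$ and has no information on $\omega$. Therefore
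$$\upsilon^*(s^\pm_\varphi)=\frac12+\frac1{2D}\,\mathbb E_{y,y^2}|Y|,\qquad Y=\sum_{y^1}(-1)^{y^1\cdot y^2}\varphi_{(y,y^1)} .$$

Let $\Delta=1/(2\sqrt D)$. Parseval's identity gives $\mathbb E_{y,y^2}Y^2=|\varphi|/C$. By the Cauchy–Schwarz inequality and $\sqrt x\le\frac18+2x$,
$$\upsilon^*(s^\pm_\varphi)\le\tfrac12+\Delta\sqrt{|\varphi|/d}\le\tfrac12+\tfrac\Delta8+2\Delta\,|\varphi|/d .$$

Now let $\varphi$ be a uniform sign vector. For fixed $(y,y^2)$ we have $\mathbb E_\varphi Y^2=D$ and $\mathbb E_\varphi Y^4\le3D^2$. Hölder's inequality gives $\mathbb E_\varphi|Y|\ge\sqrt{D/3}$. The variable $(\upsilon^*(s^+_\varphi)-\frac12)/\Delta$ thus lies in $[0,1]$ and has mean at least $1/\sqrt3$. It is at least $1/2$ with probability at least $2/\sqrt3-1>1/7$.

**Counting.** For $0\le\epsilon\le\Delta/4$, apply Lemma 5 with $a=\frac12+\frac\Delta8$, $b=2\Delta$, $g=\frac\Delta8$ and $q=\frac17$. It gives
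$$\ln\mathcal N_\epsilon\ge CD/512-2 .$$
For part 1, let $D$ be the largest power of two that is at most $1/(64\epsilon^2)$. Then $\epsilon\le\Delta/4$ and $D\ge1/(128\epsilon^2)$. For part 2, take $c=0$ and $j=\ell-2$. ∎

### D.3 Proof of Theorem 3, Part 3

Take the domain of Appendix D.2 with $j=0$, and add a hidden flag that is on with probability $3\epsilon$. When the flag is off, the $c$ common bits are all zero and the reward is zero.

The mutual information between the two histories equals the entropy of the common string, which is at most $(1+3\epsilon c)\ln2$. Hence $I(\pi)\le J:=2(1+3\epsilon c)\ln2$ for all $\pi$.

With the common string as key, $d=2^c$ and $\upsilon^*(s^\pm_\varphi)=\frac{3\epsilon}2(1+|\varphi|/d)$. Lemma 5 with $a=b=3\epsilon/2$, $g=\epsilon/2$ and $q=1$ gives
$$\ln\mathcal N_\epsilon\ge\frac{2^c}{18}\ge\frac1{18}\,e^{(J-2)/(6\epsilon)} .\qquad∎$$

### D.4 Proof of Theorem 3, Part 4

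Let $R^*=\ln2-\mathsf h(\beta)$, so that $0<R^*<\mathsf h(\beta)$. Taking $q$ uniform shows that $\kappa\le2R^*$. By Corollary 1, it remains to prove that $\liminf\frac1\ell\ln\ln\mathcal N_\epsilon\ge2R^*$.

Fix $R\in(0,R^*)$ and an integer $J\ge1$. Split the first $\ell-1$ steps into $J+1$ blocks of length $m=\lfloor(\ell-1)/(J+1)\rfloor$. In any leftover steps both agents play $+1$. Let $W=\lfloor e^{Rm}\rfloor$ and $[W]=\{1,\dots,W\}$. Below, $o(1)$ refers to $\ell\to\infty$.

**A code and a hash.** The capacity of each link is $R^*$. By the channel coding theorem (Shannon 1948), there is a code of length $m$ with $W$ messages and maximal decoding error $o(1)$.

There is also a map from the noise pattern of one block to $[W]\times\{\pm1\}$ whose output is within $o(1)$ of uniform in total variation. To build it, fix $R'\in(R,\mathsf h(\beta))$. By the law of large numbers, patterns of probability at most $e^{-R'm}$ carry mass $1-o(1)$. Place them one at a time in the currently lightest of $2W$ bins, and then place the other patterns arbitrarily. The error is at most $2We^{-R'm}+o(1)=o(1)$.

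**The rules before the last stage.** In block 1, both agents send a fixed message. After each block, each agent decodes what it received and infers the noise pattern on its incoming link. After each of the first $J$ blocks, it hashes this pattern and sends the $[W]$-component in the next block.

Each agent's key is its view of the $2J$ messages sent in blocks $2,\dots,J+1$. Thus $d=W^{2J}$. The coin $\omega$ is the sign component of agent 1's first hash.

**An ideal run.** Independently for each of the $2J$ true noise patterns in blocks $1,\dots,J$, couple the pattern with a uniform element of $[W]\times\{\pm1\}$ that equals its hash with probability $1-o(1)$. In the ideal run, the agents use these uniform elements in place of their hashes. This defines a uniform key $k^\circ$ and a fair coin $\omega^\circ$.

Each ideal message is independent of the noise in the block that carries it, so it is decoded correctly with probability $1-o(1)$. By induction over the blocks, the following holds outside an event of probability $e_\ell=o(1)$: the real and ideal runs coincide, both agents hold the key $k^\circ$, and $\omega=\omega^\circ$.

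In the ideal run, agent 2's history is a function of $k^\circ$ and the noise on its own incoming link. The coin $\omega^\circ$ is independent of this pair. So in that run agent 2 matches agent 1 with probability $1/2$ when $\varphi_{k^\circ}=0$. Hence
$$\upsilon^*(s^\pm_\varphi)\le\tfrac12+e_\ell+\tfrac12|\varphi|/d .$$
For $\varphi\in\{\pm1\}^d$, agent 2 can apply $\varphi$ to its own key, so $\upsilon^*(s^+_\varphi)\ge1-e_\ell$.

**Counting.** For large $\ell$, the number $g=\frac12-\epsilon-2e_\ell$ is bounded away from zero. Lemma 5 with $a=\frac12+e_\ell$, $b=\frac12$ and $q=1$ gives $\ln\mathcal N_\epsilon\ge2g^2W^{2J}$. Therefore
$$\liminf_{\ell\to\infty}\tfrac1\ell\ln\ln\mathcal N_\epsilon\ge\frac{2RJ}{J+1}.$$
Let $R\uparrow R^*$ and $J\to\infty$. ∎

### D.5 Proof of Proposition 1

We use two known results.

- Under the Exponential Time Hypothesis, 3SAT with $m$ clauses has no deterministic $2^{o(m)}$-time algorithm (Impagliazzo, Paturi, and Zane 2001).
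- There are $\epsilon_1>0$ and a polynomial-time reduction from such a formula to a 3CNF formula with $m'=m\,(\ln m)^{O(1)}$ clauses, with the following property. Satisfiable formulas stay satisfiable. For unsatisfiable ones, every assignment violates at least a fraction $\epsilon_1$ of the new clauses (Dinur 2007).

Encode the standard clause–variable game of the new formula as a Dec-POMDP of horizon $2$. The state is a uniformly random clause together with a uniformly random variable in it. Agent 1 observes the clause and assigns its variables. Agent 2 observes the variable and assigns it. The reward is $1$ if agent 1 satisfies the clause and the two agents agree on the variable, and $0$ otherwise.

The value is $1$ if the formula is satisfiable. Otherwise, agent 2's rule is an assignment that violates a fraction $\epsilon_1$ of the clauses, so the value is at most $1-\epsilon_1/3$.

Every observed variable has probability at least $1/(3m')$. Hence $\Gamma_1=\Gamma_2\le1/P_\pi(h^2)\le C:=3m'$ under every policy. Moreover, $L=O(\ln m)$ and $|M|=m^{O(1)}$. With $\epsilon_0=\epsilon_1/7$, the algorithm in the statement would decide satisfiability in time $2^{o(m)}$, a contradiction. ∎
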